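# Consistency of Model Selection Based on Parameter Estimates: A Proof by One Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Liu select a model by minimizing a Wald statistic plus a penalty of $h_n$ per parameter. They prove consistency when the number of parameters is fixed, the estimator is asymptotically normal with a nonsingular and consistently estimated variance, and $h_n$ diverges more slowly than $n$. The search may run over any list that contains the true model or, if that model is nonempty, over the nested list obtained by ranking Z-statistics. We prove both results by one short argument under the same conditions. Costs and squared Z-statistics are compared with a single threshold, and one chain of set inclusions then gives both conclusions. The proof needs no division into underfitted and overfitted models, no asymptotic analysis of a wrong model, and no separate lemma on the ranking.

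*Keywords:* BIC; Consistency; Cost functions; Model selection; Wald statistic; Z-statistics.

*AMS classification codes:* 62F12; 62F99.

## 1 INTRODUCTION

Many statistical procedures return an estimate and a variance matrix but supply no likelihood. For such procedures, Jiang and Liu (2004) proposed an analogue of the Bayesian information criterion (BIC) of Schwarz (1978), with lack of fit measured by a Wald statistic. Their main theorem says that the minimizer of this cost is the true model with probability tending to one. A companion theorem reduces the search from $2^p$ subsets to at most $p$, by ranking the Z-statistics.

Their proof has three lemmas. One finds the order of the cost of every candidate, in two cases, according to whether the candidate omits a true parameter. Another shows that the ranking is eventually correct. The third combines these by conditioning. *Can both theorems be obtained at once, by examining the large-sample behavior of the true model only?*

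We show that they can, under the original conditions (stated as (A) and (B) in Section 2). Let $d_0$ be the size of the true model and $h_n$ the penalty per parameter, and put

$$t=(d_0+1)h_n.$$

A model that costs less than $t$ must contain every parameter whose squared Z-statistic reaches $t$, and it has room for only $d_0$ parameters. Once the $d_0$ true parameters reach $t$, they fill that room. This identifies the model and the top of the ranking together.

**Example** (*Five parameters*). Let $n=100$ and $h_n=\log n\approx4.6$. Suppose that the true model is $\{1,2\}$, that its Wald statistic is 3, and that $Z_1=6$ and $Z_2=5$. Its cost is about 12.2, which is below $t\approx13.8$. Any model costing less than $t$ contains parameters 1 and 2 and can afford no third. So $\{1,2\}$ is the best of all 32 models, and the other three squared Z-statistics lie below $t$. No competing cost had to be computed.

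Section 2 states the theorems and compares the argument with earlier ones. Section 3 treats models that are not defined by setting coordinates to zero, and Section 4 is a brief discussion. The Appendix contains the proofs.

## 2 MODEL SELECTION

Fix $p$ and $\beta\in\mathbb R^p$, and write $\Omega=\{1,\dots,p\}$. A *model* is a subset $M\subseteq\Omega$, with size $d_M$ and parameter space

$$\Theta_M=\{b\in\mathbb R^p: b_j=0\text{ for all }j\notin M\}.$$

The *true model* is $M_0=\{j:\beta_j\ne0\}$, of size $d_0$. A sample of size $n$ yields an estimate $\hat\beta$ and a symmetric variance estimate $\hat\Sigma$. We use the following conditions.

**(A)** For some positive definite matrix $V$, $\sqrt n(\hat\beta-\beta)\to N(0,V)$ in distribution and $n\hat\Sigma\to V$ in probability.

**(B)** The numbers $h_n>0$ satisfy $h_n\to\infty$ and $h_n/n\to0$.

Condition (B) covers the BIC choice $h_n=\log n$ and all the other growth functions allowed in Jiang and Liu's lemmas. Under (A), $\hat\Sigma$ is positive definite with probability tending to one. We replace it by the identity matrix when it is not, which affects neither (A) nor the conclusions.

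Define

$$Q(b)=(\hat\beta-b)^T\hat\Sigma^{-1}(\hat\beta-b),\qquad W(M)=\inf_{b\in\Theta_M}Q(b),\qquad C(M)=W(M)+d_Mh_n.$$

Here $W(M)$ is the *Wald statistic* and $C(M)$ is the *cost*. A *scope* $\Phi$ is a collection of models over which the cost is minimized. It may depend on $n$ and on the data.

**Theorem 1** (*Consistency; Jiang and Liu*). *Assume (A) and (B). If $M_0\in\Phi$, or more generally if $P[M_0\in\Phi]\to1$, then*

$$P[\,M_0\text{ is the unique minimizer of }C\text{ over }\Phi\,]\to1.$$

For the second theorem, let $Z_j=\hat\beta_j/\hat\Sigma_{jj}^{1/2}$, and let $z_1\ge\dots\ge z_p$ be the ordered values of $|Z_1|,\dots,|Z_p|$. The *Z-scope* $\Phi_Z$ consists of the models $\{j:|Z_j|\ge z_k\}$ for $k=1,\dots,p$. Equivalently, it consists of all nonempty sets of the form $\{j:Z_j^2\ge c\}$.

**Theorem 2** (*Consistency with the Z-scope; Jiang and Liu*). *Assume (A) and (B). If $M_0\ne\emptyset$, then*

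$$P[\,M_0\text{ is the unique minimizer of }C\text{ over }\Phi_Z\,]\to1.$$

*With $\Phi_Z\cup\{\emptyset\}$ in place of $\Phi_Z$, this holds for every $M_0$.*

The condition $M_0\neq\emptyset$ is left implicit in the original. It is necessary, because $\Phi_Z$ never contains the empty model.

### 2.1 Related Works

The customary proof of consistency for a BIC-type criterion treats underfitted and overfitted candidates separately. See Nishii (1984) for linear regression, and Wang and Leng (2007) for a quadratic criterion like the present one. The search along ranked statistics, which Jiang and Liu adopted from Zheng and Loh (1995), is customarily justified by a further argument about the ranking. For instance, Pokarowski and Mielniczuk (2015) bound separately the probabilities of a wrong ordering, of too small a model and of too large a model. In return they obtain nonasymptotic error bounds for Gaussian linear regression, which we do not attempt.

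The ingredients of our proof have precedents. Inequality (1) of the Appendix says that deleting several parameters harms the fit at least as much as deleting any one of them. This is the basis of the subset algorithm of Hocking and Leslie (1967); see also Furnival and Wilson (1974). Pokarowski, Mielniczuk and Teisseyre (2012) use the same monotonicity in the underfitting case of a consistency proof. Consistent selection by comparing individual test statistics with a diverging threshold appears in Bauer, Pötscher and Hackl (1988).

The closest argument we know is that of Tsao (2019), for a different selection rule: in Gaussian linear regression, choose the sparsest model that meets a shrinking confidence ellipsoid. Tsao shows that every point of the ellipsoid eventually has nonzero entries in all the true positions, so that the true model is the sparsest one available. Our counting step and Proposition 1 below use the same idea. What we add is the choice of one level, $(d_0+1)h_n$, that serves three purposes. It bounds the Wald statistic, it caps the model size through the penalty, and it cuts the ranked Z-statistics at the true model.

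## 3 GENERAL PARAMETER SPACES

Jiang and Liu prove their theorems for subsets of coordinates, but they also define the cost when $\Theta_M$ is a manifold of dimension $d_M$. The same threshold works there, provided that the true model is the unique smallest one containing $\beta$.

**Proposition 1** (*Closed parameter spaces*). *Assume (A) and (B). Let $\Phi$ be a fixed finite list of models, each with a nonempty closed set $\Theta_M\subseteq\mathbb R^p$ and an integer size $d_M\ge0$, and define $C$ as in Section 2. Suppose that $M_0\in\Phi$ has size $d_0$, that $\beta\in\Theta_{M_0}$, and that every other $M\in\Phi$ with $\beta\in\Theta_M$ has $d_M>d_0$. Then $M_0$ is the unique minimizer of $C$ over $\Phi$ with probability tending to one.*

Theorems 1 and 2 do not depend on this proposition.

## 4 DISCUSSION

The original proof is already elementary, so the simplification is best judged by the steps that disappear.

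| | Jiang and Liu | Present proof |
|---|---|---|
| Costs analyzed asymptotically | Every candidate, in two cases | The true model only |
| Z-statistics analyzed asymptotically | All $p$, in two groups | Those in the true model only |
| Correctness of the ranking | A separate lemma | The middle term of (3) |
| Passage to the Z-scope | A further lemma, by conditioning | Immediate, as (2) involves no scope |

The one extra tool is a single use of the Cauchy–Schwarz inequality. Probability enters only to establish the event (2), and the rest is deterministic. The remarks in the Appendix record three consequences of this.

Jiang and Liu also mention, in a remark, a rate for the error probability based on Edgeworth expansions. That rate requires more than (A), is not part of their two theorems, and is not treated here.

## REFERENCES

Bauer, P., Pötscher, B. M. and Hackl, P. (1988). Model selection by multiple test procedures. *Statistics*, **19**, 39-44.

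Furnival, G. M. and Wilson, R. W. (1974). Regressions by leaps and bounds. *Technometrics*, **16**, 499-511.

Hocking, R. R. and Leslie, R. N. (1967). Selection of the best subset in regression analysis. *Technometrics*, **9**, 531-540.

Jiang, W. and Liu, X. (2004). Consistent model selection based on parameter estimates. *J. Statist. Plann. Inference*, **121**, 265-283. (We refer to the manuscript of November 16, 2002.)

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *Ann. Statist.*, **12**, 758-765.

Pokarowski, P. and Mielniczuk, J. (2015). Combined $\ell_1$ and greedy $\ell_0$ penalized least squares for linear model selection. *J. Mach. Learn. Res.*, **16**, 961-992. arXiv:1310.6062.

Pokarowski, P., Mielniczuk, J. and Teisseyre, P. (2012). Linear regression model selection using p-values when the model dimension grows. arXiv:1205.4146.

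Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.*, **6**, 461-464.

Tsao, M. (2019). A constrained minimum criterion for model selection. arXiv:1911.03873.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.*, **102**, 1039-1048.

Zheng, X. and Loh, W.-Y. (1995). Consistent variable selection in linear models. *J. Amer. Statist. Assoc.*, **90**, 151-156.

## APPENDIX: PROOFS OF THE THEOREMS

**Proof of Theorems 1 and 2:**

If $j\notin M$ and $b\in\Theta_M$, the Cauchy–Schwarz inequality gives $\hat\beta_j^2=(\hat\beta_j-b_j)^2\le\hat\Sigma_{jj}\,Q(b)$. Taking the infimum over $b$,

$$Z_j^2\le W(M)\le C(M)\qquad\text{for all }j\notin M.\tag{1}$$

Put $t=(d_0+1)h_n$. By (A), $W(M_0)\le Q(\beta)=O_p(1)$, and $Z_j^2/n\to\beta_j^2/V_{jj}>0$ in probability for each $j\in M_0$. Hence by (B), with probability tending to one,

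$$C(M_0)<t\qquad\text{and}\qquad Z_j^2\ge t\ \text{ for all }j\in M_0.\tag{2}$$

On this event, let $M$ be any model with $C(M)<t$. By (2) and (1),

$$M_0\subseteq\{j:Z_j^2\ge t\}\subseteq M.\tag{3}$$

But $d_Mh_n\le C(M)<t$ gives $d_M\le d_0$, so the three sets are equal.

Since $M_0$ itself costs less than $t$, it is the one model that does, and it equals $\{j:Z_j^2\ge t\}$. It is therefore the unique minimizer in every scope that contains it, and it belongs to $\Phi_Z$ unless it is empty. $\square$

**Remark 1** (*Weaker conditions*). Conditions (A) and (B) were used only to obtain (2). With $\hat\Sigma$ positive definite and $h_n>0$, it is enough that $W(M_0)/h_n\to0$ and $Z_j^2/h_n\to\infty$ for each $j\in M_0$, both in probability. Thus neither asymptotic normality nor a correctly specified variance is essential.

**Remark 2** (*Strong consistency*). Suppose that, almost surely, $n\hat\Sigma$ tends to a positive definite $V$ and $\|\hat\beta-\beta\|^2=O(n^{-1}\log\log n)$. Then $Q(\beta)=O(\log\log n)$ and $Z_j^2/n\to\beta_j^2/V_{jj}$ almost surely. If $h_n/\log\log n\to\infty$ and $h_n/n\to0$, then almost surely (2) holds for all large $n$, and so do the conclusions drawn from it.

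**Remark 3** (*A finite-sample check*). The argument after (2) does not use the fact that $M_0$ is true. Suppose that, in a given data set, some model $S$ has $W(S)<h_n$ and $Z_j^2\ge(d_S+1)h_n$ for all $j\in S$. Then $S$ is the unique minimizer of the cost over all $2^p$ models. This sufficient condition can be checked on the result of a Z-scope search.

**Proof of Proposition 1:**

The sets $\Theta_M$ are closed and finite in number. So there is a ball $U$ of positive radius, centered at $\beta$, that meets only those $\Theta_M$ which contain $\beta$. Put $t=(d_0+1)h_n$. Every $b$ with $Q(b)<t$ satisfies

$$\|b-\beta\|\le\|\hat\beta-\beta\|+(t\operatorname{tr}\hat\Sigma)^{1/2},$$

and the right side is $o_p(1)$ by (A) and (B). Also $W(M_0)\le Q(\beta)=O_p(1)$. Hence, with probability tending to one, $C(M_0)<t$ and $\{b:Q(b)<t\}\subseteq U$.

On this event, let $M\in\Phi$ have $C(M)<t$. Then $d_M\le d_0$. Moreover $W(M)<t$, so $\Theta_M$ meets $U$ and therefore contains $\beta$. By hypothesis, $M=M_0$. $\square$
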